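\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{A One-Interval Proof of Perfect Recovery for
Time-Based Sampling in Shift-Invariant Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An integrate-and-fire time-encoding machine (IF-TEM) represents its input by
firing times. Naaman, Kvich, and Eldar showed that these times determine a
signal in a shift-invariant (SI) space of period $T$. Their assumptions are
that a prefilter confines the signal to the band $|\omega|\leq\pi/T$, the
filtered generator has a nonzero spectrum almost everywhere there, the
finite-energy encoder input is bounded by a constant below the bias, and the
guaranteed firing rate exceeds $1/T$. Their proof imports a band-limited
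recovery theorem that rests on Wirtinger's inequality, Bernstein's inequality,
and an operator inversion. We prove their theorem under the same assumptions
without any of these tools. The argument examines a single inter-spike
interval, the one in which the difference of two candidate inputs peaks. One
application of Shannon's sampling series, in which all terms have the same
sign, shows that the integral of this difference over that interval cannot
vanish. Finite least-squares estimates then converge to the encoder input, and
division of spectra returns the SI coefficients.
\end{abstract}

\begin{IEEEkeywords}
Time encoding machine, integrate-and-fire, shift-invariant spaces, sampling
theorem, local averages, perfect recovery.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

A clocked converter measures amplitudes at prescribed instants, whereas a
time-encoding machine reports the instants at which a prescribed event occurs.
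In the integrate-and-fire time-encoding machine (IF-TEM), the event is that the
running integral of the biased input reaches a
threshold~\cite{lazar2004perfect,lazar2004time}. The firing times therefore
reveal the integral of the input over each inter-spike interval. The basic
question is when these integrals determine the input.

Naaman, Kvich, and Eldar~\cite{naaman2026si} study this question for
shift-invariant (SI) signals, which have one unknown coefficient per period $T$.
They filter the signal to the band $[-\pi/T,\pi/T]$ before encoding it. Their
main theorem gives perfect recovery of bounded, finite-energy inputs when the
guaranteed firing rate exceeds $1/T$ and the spectrum of the filtered generator
is nonzero almost everywhere on the band. The passage from the filtered signal
to the coefficients is a division of spectra. The difficult step, from firing
times to the filtered signal, is quoted from Lazar and
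T\'oth~\cite{lazar2004perfect}.

Earlier treatments of that step follow two routes. The first goes back to
Gr\"ochenig and Feichtinger~\cite{grochenig1992,feichtinger1994} and is used
in~\cite{lazar2004perfect,gontier2014}. It applies Wirtinger's inequality around
every sample, sums the estimates, and invokes Bernstein's inequality to obtain a
contraction. The second, taken by Adam, Scholefield, and
Vetterli~\cite{adam2020}, combines alternating projections with a density
theorem for nonuniform samples. In each case the Nyquist threshold comes from a
sharp result that needs a proof of its own.

Here we obtain the threshold from the ordinary sampling theorem. If two
different band-limited (BL) inputs had the same firing times, their difference
would integrate to zero over every inter-spike interval. Consider the interval
containing the peak of this difference, and normalize the peak to height one at
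the origin. The sampling series shows that the difference stays above
$\cos(\pi t/T)$ for $|t|<T$. This cosine has a positive integral over every
interval that contains the origin and is shorter than $T$, which is a
contradiction.

The cosine bound is classical. It is due to M.~Riesz~\cite{riesz1914} for
trigonometric polynomials, and to Duffin and Schaeffer~\cite{duffin1938} and
H\"ormander~\cite{hormander1955} for functions of exponential type;
see~\cite{bergman2026} for a recent account. Olevskii and
Ulanovskii~\cite{olevskii2011}, following Clunie, Rahman, and
Walker~\cite{clunie2000}, use it at the peak to prove Beurling's theorem on
point samples. Theirs is the closest argument to ours, and we take from it the
idea of working at the peak. Our contribution is to apply this idea to the
integrals measured by an IF-TEM, in a form that needs no complex analysis. We
derive the cosine bound in a few lines and do not quote it.

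Section~\ref{sec:background} fixes the model. Section~\ref{sec:SIrec} states the
recovery theorem, draws two short consequences of the argument, and compares it
with earlier proofs. Section~\ref{sec:conc} concludes. Complete proofs are in
Appendix~\ref{app:proofs}; the first two make up the whole proof of the main
theorem.

\section{Background and Problem Formulation}
\label{sec:background}

\emph{Notation.} Signals are real, as in~\cite{naaman2026si}. We write
$F(\omega)=\int f(t)e^{-j\omega t}\,dt$ for the Fourier transform of $f$,
$A(e^{j\omega T})=\sum_n a[n]e^{-j\omega nT}$ for that of $a\in\ell^2$, and
$\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\mathbb{R})$.
\emph{The band} is the interval $[-\pi/T,\pi/T]$.

\subsection{Integrate-and-Fire Time-Encoding Machine}

An IF-TEM has a bias $b$, a scaling factor $\kappa$, and a threshold $\delta$,
all positive. For an input with $|y(t)|\leq c<b$, its firing times
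$\{t_n\}_{n\in\mathbb{Z}}$ satisfy
\begin{equation}
 \int_{t_n}^{t_{n+1}}\bigl(y(t)+b\bigr)\,dt=\kappa\delta .
 \label{eq:firing}
\end{equation}
Put $I_n=[t_n,t_{n+1}]$ and $T_n=t_{n+1}-t_n$. The firing times give the
measurements
\begin{equation}
 y_n\triangleq\int_{I_n}y(t)\,dt=\kappa\delta-bT_n .
 \label{eq:measurements}
\end{equation}
The integrand in \eqref{eq:firing} lies between $b-c$ and $b+c$, so
\begin{equation}
 \frac{\kappa\delta}{b+c}\leq T_n\leq\frac{\kappa\delta}{b-c}.
 \label{eq:gaps}
\end{equation}
Thus the intervals $I_n$ cover $\mathbb{R}$, and the encoder is guaranteed to
fire at a rate of at least $(b-c)/(\kappa\delta)$.

\subsection{Band-Limited Signals}

\begin{definition}
\label{def:bl}
$\mathcal{B}$ is the Hilbert space of real $f\in L^2(\mathbb{R})$ whose Fourier
transform vanishes outside the band. A \emph{$c$-bounded BL signal} is an
$f\in\mathcal{B}$ with $|f(t)|\leq c$ for all $t$.
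\end{definition}

Each $f\in\mathcal{B}$ is the inverse transform of an integrable function of
compact support. It is therefore smooth and tends to zero at $\pm\infty$, so
$|f|$ attains its maximum. We call a point where it does so a \emph{peak}
of~$f$.

The one sampling result we use is Shannon's theorem~\cite{shannon1949}: if
$g\in L^2(\mathbb{R})$ is continuous and its Fourier transform vanishes outside
$[-\pi,\pi]$, then for every $t\notin\mathbb{Z}$,
\begin{equation}
 g(t)=\frac{\sin\pi t}{\pi}\sum_{k\in\mathbb{Z}}\frac{(-1)^k g(k)}{t-k}.
 \label{eq:shannon}
\end{equation}

\subsection{Shift-Invariant Spaces}

The SI space with generator $h$ and period $T$ is
\begin{equation}
 \mathcal{V}=\Bigl\{x(t)=\sum_{n\in\mathbb{Z}}a[n]\,h(t-nT)
 \;\Bigm|\;a\in\ell^2\Bigr\}.
 \label{eq:si}
\end{equation}
The shifts of $h$ are assumed to form a Riesz basis of $\mathcal{V}$. Then $x$
has finite energy and $X(\omega)=A(e^{j\omega T})H(\omega)$.

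\subsection{Problem Formulation}

The signal $x\in\mathcal{V}$ passes through a prefilter $s$ whose response
$S(\omega)$ vanishes outside the band, and $y=s*x$ drives the encoder. As
in~\cite[Def.~1 and Thm.~1]{naaman2026si}, $y$ is a $c$-bounded BL signal; its
energy is automatically finite when $S$ is bounded. Given $h$, $s$, $T$, and
$(b,\kappa,\delta)$, the task is to compute $a[n]$, and with it $x$, from the
firing times.

\section{Time-Based Sampling and Reconstruction of SI Signals}
\label{sec:SIrec}

We first show that a single interval detects any nonzero BL signal. Recovery,
a stability bound, and the multichannel extension all follow from this fact.

\subsection{Integration Across a Peak}

\begin{lemma}
\label{lem:peak}
Let $f\in\mathcal{B}$ be nonzero, and let $I$ be a closed interval of length
$\Delta\in(0,T)$ that contains a peak of $f$. Then
\begin{equation}
 \Bigl|\int_I f(t)\,dt\Bigr|\geq
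 \frac{T}{\pi}\sin\Bigl(\frac{\pi\Delta}{T}\Bigr)\,\|f\|_\infty>0 .
 \label{eq:peak}
\end{equation}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

The lemma comes from one identity. For $T=1$ and $f(0)=\|f\|_\infty=1$, the
sampling series of $(f(t)-\cos\pi t)/t$ gives
\begin{equation}
 f(t)-\cos\pi t=\frac{t\sin\pi t}{\pi}
 \sum_{k\neq0}\frac{1-(-1)^kf(k)}{k(k-t)},
 \label{eq:identity}
\end{equation}
and nothing on the right is negative when $|t|<1$. We claim no novelty for
\eqref{eq:identity} itself. It is a rearrangement of the classical
interpolation formula of Valiron type~\cite{boas1954}, and Duffin and
Schaeffer~\cite{duffin1937} used a related series to bound derivatives.

\subsection{Recovery and Uniqueness}

Let $\phi_n$ be the low-pass version of the indicator of $I_n$,
\begin{equation}
 \phi_n(t)=\int_{I_n}\frac{\sin(\pi(t-u)/T)}{\pi(t-u)}\,du .
 \label{eq:phi}
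\end{equation}
Ideal low-pass filtering is the orthogonal projection onto $\mathcal{B}$, so
$\langle f,\phi_n\rangle=\int_{I_n}f$ for every $f\in\mathcal{B}$. Let
$\hat y_M$ be the orthogonal projection of $y$ onto the span of
$\{\phi_n\}_{|n|\leq M}$. It is computed from finitely many firing times as
$\hat y_M=\sum_{|m|\leq M}w_m\phi_m$, where $w$ is any solution of the normal
equations
\begin{equation}
 \sum_{|m|\leq M}\langle\phi_m,\phi_n\rangle\,w_m=\kappa\delta-bT_n,
 \qquad |n|\leq M .
 \label{eq:normal}
\end{equation}
This is the standard minimum-energy estimate, introduced by Yen~\cite{yen1956}
for point samples and studied for time encoding by Thao and
Rzepka~\cite{thao2019}. The latter also point out that uniqueness is equivalent
to completeness of $\{\phi_n\}$ in $\mathcal{B}$.

The following is Theorem~1 of~\cite{naaman2026si}, with the decoder written out.

\begin{theorem}
\label{thm:main}
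Let $x\in\mathcal{V}$, let $S(\omega)$ vanish outside the band, and suppose
that $y=s*x$ is a $c$-bounded BL signal, encoded by an IF-TEM with $b>c$. Assume
that $S(\omega)H(\omega)\neq0$ almost everywhere on the band and that
\begin{equation}
 \frac{\kappa\delta}{b-c}<T .
 \label{eq:density}
\end{equation}
Then $x$ is perfectly recovered from $\{t_n\}$. Specifically, $\hat y_M\to y$ in
$L^2(\mathbb{R})$ as $M\to\infty$, and
\begin{equation}
 a[n]=\frac{T}{2\pi}\int_{-\pi/T}^{\pi/T}
 \frac{Y(\omega)}{S(\omega)H(\omega)}\,e^{j\omega nT}\,d\omega .
 \label{eq:coefficients}
\end{equation}
Condition \eqref{eq:density} is equivalent to the guaranteed firing rate
$(b-c)/(\kappa\delta)$ being greater than the Nyquist rate $1/T$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

No positive lower bound on $|SH|$ is needed. The division in
\eqref{eq:coefficients} is performed after the limit $M\to\infty$, and the
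quotient is square integrable because it equals $A(e^{j\omega T})$.

\subsection{Stability Analysis}

Since Lemma~\ref{lem:peak} is quantitative, it also controls the amplitude
error at the encoder input.

\begin{proposition}
\label{prop:stability}
Under the assumptions of Theorem~\ref{thm:main}, let
$r=\kappa\delta/((b-c)T)$ and $C_r=\pi r/\sin(\pi r)$. Every $f\in\mathcal{B}$
satisfies
\begin{equation}
 \|f\|_\infty\leq C_r\,\sup_n\Bigl|\frac{1}{T_n}\int_{I_n}f(t)\,dt\Bigr| .
 \label{eq:sup}
\end{equation}
If a second $c$-bounded BL input $\tilde y$ of the same encoder has firing times
with $|\tilde t_n-t_n|\leq\eta$ for all $n$, then
\begin{equation}
 \|y-\tilde y\|_\infty\leq\frac{2C_r(b+c)^2}{\kappa\delta}\,\eta .
 \label{eq:jitter}
\end{equation}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

The timing differences need only be bounded; they need not be square summable.
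The bound concerns $y$. The sensitivity of the coefficients also depends on
$1/(SH)$, which may be unbounded.

\subsection{Extension to Mixers and Multiple Generators}

Let $x(t)=\sum_{l=1}^N\sum_n a_l[n]h_l(t-nT)$, where $a_l\in\ell^2$ and the
shifts of the generators form a Riesz basis. In the multichannel architecture
of~\cite{naaman2026si}, channel $i$ multiplies $x$ by a real mixer
$p_i(t)=\sum_k c_{i,k}e^{j2\pi kt/T}$, with $\sum_k|c_{i,k}|^2<\infty$. It then
filters the product to the band with an ideal low-pass filter and encodes the
result $y_i$. Define the matrix $\mathbf{M}(\omega)$ by
\begin{equation}
 [\mathbf{M}(\omega)]_{i,l}=\sum_{k\in\mathbb{Z}}c_{i,k}\,
 H_l\Bigl(\omega-\frac{2\pi k}{T}\Bigr).
 \label{eq:M}
\end{equation}

\begin{theorem}
\label{thm:multi}
Suppose that each $y_i$ is a $c$-bounded BL signal, that each encoder satisfies
$b>c$ and \eqref{eq:density}, and that $\mathbf{M}(\omega)$ has rank $N$ almost
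everywhere on the band. Then $x$ is perfectly recovered from the firing times of
the channels.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

This is Theorem~3 of~\cite{naaman2026si}. With one generator and one channel it
is Theorem~2 of that paper.

\subsection{Relation to the Framework of Lazar and T\'oth}

The proof in~\cite{lazar2004perfect}, also presented
in~\cite[Sec.~4]{gontier2014}, builds a reconstruction operator and passes to
its adjoint. It bounds the error of the adjoint by Wirtinger's and Bernstein's
inequalities and inverts the operator by a Neumann series. The shortest form of
this route known to us keeps only uniqueness and finishes with projections. If
$f\in\mathcal{B}$ has zero integral on every $I_n$, then, with $r$ as in
Proposition~\ref{prop:stability},
\[
 \|f\|_{L^2}^2\leq\sum_n\frac{T_n^2}{\pi^2}\int_{I_n}|f'|^2
 \leq r^2\|f\|_{L^2}^2 .
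\]
This line is short because it quotes both inequalities with their best
constants. We compare our proof with this form.

The first difference is what has to be established beforehand. The sharp
Wirtinger inequality requires a separate argument, for example by reflection and
Fourier series, or by completing a square with a singular
weight~\cite[Lem.~4.1]{gontier2014}. Bernstein's inequality is a second
ingredient. Our proof replaces both by the sampling theorem, which is already
needed in~\cite{naaman2026si} to pass between $y$ and its Nyquist samples.

The second difference is locality. The earlier argument adds estimates over all
intervals and compares the energies of $f$ and $f'$. Ours uses one measurement
and a sign check. The threshold $T$ appears directly, as the first positive zero
of the sine in \eqref{eq:peak}.

The operator argument has a by-product that we do not reprove: the iteration
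of~\cite{lazar2004perfect} converges geometrically in $L^2$. This rate is not
part of the statement of~\cite[Thm.~1]{naaman2026si}, but it is used in the
finite-iteration and quantization bounds of that paper. The quantitative
by-product of our argument is the amplitude bound \eqref{eq:sup}.

\section{Conclusion}
\label{sec:conc}

We proved the recovery theorem of Naaman, Kvich, and Eldar under its original
assumptions, using the sampling theorem as the only result from sampling theory.
A nonzero signal in $\mathcal{B}$ cannot integrate to zero across its peak on an
interval shorter than $T$. The firing times therefore determine the encoder
input, and a filtered generator whose spectrum is nonzero almost everywhere on
the band then determines the SI coefficients. The same observation gives an
explicit amplitude bound and, under the rank condition, the mixer and
multigenerator theorems.

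\appendices
\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:peak}]
Let $t_*\in I$ be a peak. Replacing $f(t)$ by $f(t_*+Tt)/f(t_*)$, we may assume
that $T=1$ and $|f|\leq f(0)=1$. Then $f'(0)=0$, and $I=[-u,v]$ with $u,v\geq0$
and $0<u+v<1$.

The function $G(\omega)=-\frac12+\frac1{2\pi}\int_{-\pi}^{\omega}F(\xi)\,d\xi$
satisfies $G(\pm\pi)=\pm\frac12$, because $f(0)=1$. Integrating
$f(t)=\int_{-\pi}^{\pi}G'(\omega)e^{j\omega t}\,d\omega$ by parts gives
\[
 f(t)=\cos\pi t+t\,g(t),\quad
 g(t)=-j\int_{-\pi}^{\pi}G(\omega)e^{j\omega t}\,d\omega .
\]
Since $G$ is bounded, the sampling theorem \eqref{eq:shannon} applies to $g$.
Its samples are $g(0)=f'(0)=0$ and $g(k)=(f(k)-(-1)^k)/k$ for $k\neq0$. Hence,
for $0<|t|<1$,
\[
 f(t)-\cos\pi t=\frac{t\sin\pi t}{\pi}
 \sum_{k\neq0}\frac{1-(-1)^kf(k)}{k(k-t)}\geq0,
\]
because $t\sin\pi t>0$, $|f(k)|\leq1$, and $k(k-t)>0$. Integrating over $I$,
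\[
 \int_{-u}^{v}f(t)\,dt\geq\frac{\sin\pi u+\sin\pi v}{\pi}
 \geq\frac{\sin\pi(u+v)}{\pi}>0 . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:gaps} and \eqref{eq:density}, the intervals $I_n$ cover
$\mathbb{R}$ and are shorter than $T$. If $f\in\mathcal{B}$ is nonzero, some
$I_n$ contains a peak of $f$, and Lemma~\ref{lem:peak} gives
$\langle f,\phi_n\rangle=\int_{I_n}f\neq0$. Thus the $\phi_n$ span a dense
subspace of $\mathcal{B}$, and the projections $\hat y_M$ converge to $y$.

On the band, $Y(\omega)=S(\omega)H(\omega)A(e^{j\omega T})$. Dividing by $SH$
gives $A$ almost everywhere on a full period, and its Fourier coefficients are
\eqref{eq:coefficients}. These determine $x$ by \eqref{eq:si}. The last claim
follows by taking reciprocals in \eqref{eq:density}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stability}]
For $f\neq0$, apply Lemma~\ref{lem:peak} to an interval $I_n$ containing a peak
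and divide by $T_n$. Since $T_n\leq rT$ and $\sin\theta/\theta$ decreases on
$(0,\pi)$, this gives \eqref{eq:sup}. Next, \eqref{eq:firing} for both inputs
yields
\[
 \int_{I_n}(y-\tilde y)=\int_{\tilde t_n}^{\tilde t_{n+1}}(\tilde y+b)
 -\int_{t_n}^{t_{n+1}}(\tilde y+b).
\]
Each endpoint moves by at most $\eta$ and $|\tilde y+b|\leq b+c$, so the right
side has magnitude at most $2(b+c)\eta$. Now use $T_n\geq\kappa\delta/(b+c)$ and
\eqref{eq:sup} with $f=y-\tilde y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
The first paragraph of the proof of Theorem~\ref{thm:main} uses only
$y\in\mathcal{B}$ and the interval bounds, so it recovers each $y_i$. Each $A_l$
has period $2\pi/T$ in $\omega$, and modulation by $e^{j2\pi kt/T}$ shifts the
spectrum by $2\pi k/T$. On the band we therefore have
\[
 Y_i(\omega)=\sum_{l=1}^N[\mathbf{M}(\omega)]_{i,l}\,A_l(e^{j\omega T}).
\]
For mixers with infinitely many harmonics this follows by passing to the limit.
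Indeed, the upper Riesz bound makes $\sum_k|H_l(\omega-2\pi k/T)|^2$ essentially
bounded, so \eqref{eq:M} converges in $L^\infty$ by the Cauchy--Schwarz
inequality. Wherever $\mathbf{M}(\omega)$ has rank $N$, its pseudoinverse is a
left inverse and returns $A_1,\ldots,A_N$. This holds almost everywhere on a
full period, which determines all the coefficients.
\end{proof}

\end{document}
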